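# Minimax Rates of Convergence for Large-scale Nearest Neighbor Classification with Many Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bigNN classifier of Qiao, Duan and Cheng stores $N$ observations on $s$ machines, $n$ on each, and answers a query by a majority vote of local nearest neighbor predictions. Under $(\alpha,L)$-smoothness and the $\beta$-margin condition, their main theorem gives the oracle regret $N^{-\alpha(1+\beta)/(2\alpha+1)}$ when $s=o(N^{2\alpha/(2\alpha+1)})$. We give a majority vote, still using one bit per machine, whose regret for every $n$ and $s$ is at most a constant times

$$\Big\{N^{-\alpha/(2\alpha+1)}+(n\ell)^{-\alpha}\Big\}^{1+\beta},\qquad \ell=\min\{n,\ \log(e+sn^{-2\alpha})\}.$$

When there are many machines, neighbors of even rank vote against their own labels. The resulting rate is faster than bigNN can achieve with any number of neighbors. We then prove a lower bound in Hilbert space for all randomized protocols with any finite number of bits and rounds. For $\alpha\le1$ and $\alpha\beta<1$, it matches the upper bound, logarithm included, for $s=N^\gamma$ and every $\gamma<1$. In particular, finite communication can attain the oracle rate uniformly over the class if and only if $s=O(N^{2\alpha/(2\alpha+1)})$.

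## 1 Introduction

This article concerns binary classification when the training data cannot be brought to one place. Each of $s$ machines holds $n$ observations, and $N=ns$. A query is sent to the machines, and a center must predict its label from their replies. The benchmark is the oracle $k$ nearest neighbor ($k$NN) classifier, which sees all $N$ observations. Chaudhuri and Dasgupta [2] showed that its regret is $O(N^{-\alpha(1+\beta)/(2\alpha+1)})$ in any separable metric space, where $\alpha$ measures smoothness and $\beta$ is the margin exponent. This agrees with the minimax rate of Audibert and Tsybakov [1].

Qiao, Duan and Cheng [10] studied the big Nearest Neighbor (bigNN) classifier, in which every machine replies with its own $k$NN prediction and the majority wins. Their Theorem 1 gives the oracle rate for $s=N^\gamma$ with $\gamma<2\alpha/(2\alpha+1)$. Beyond that range the prescribed $k$ falls below one. They left the sharp upper bound on $\gamma$ open.

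Later work meets the same limit. Duan, Qiao and Cheng [3] derived regret expansions for weighted versions when the number of machines is small enough. Ryu and Kim [11] treated the endpoint $s\asymp N^{2\alpha/(2\alpha+1)}$ with fixed $k$. They obtained the oracle rate up to logarithms, and removed the logarithms by comparing distances across machines. Liu, Xu and Shang [6] chose $k$ from the data. Past the limit, and under a strong density assumption, their bound is $n^{-\alpha(1+\beta)}$ times a positive power of $\log N$, and they noted that its optimality is unclear. Ensembles have also been analyzed under a much stronger margin condition [18]. In distributed regression with a known design distribution, a large enough bit budget recovers the centralized rate [14, 20].

Two questions remain. Is $n^{-\alpha}$, the bias of a single local nearest neighbor, a floor for voting rules? Is the limit on $s$ a defect of majority voting, which longer messages or interaction could repair? In this article we answer both in the negative.

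- We construct a one-bit majority vote that reduces the bias to $(n\ell)^{-\alpha}$ (Theorem 1). No choice of $k$ allows bigNN to do this (Proposition 4).
- We prove a matching lower bound for every protocol with a finite communication budget, however large (Theorem 2). This determines the minimax rate and the sharp limit on $s$ (Corollary 3).
- We show that the limit disappears if the local scale of the covariate distribution is known (Theorem 5).

Several ingredients come from earlier work. Negative neighbor weights are used in [8, 12] to cancel Taylor terms of a smooth regression function. Here there is no Taylor expansion, and the signs serve to build a narrow nonnegative kernel. The resulting logarithmic gain is akin to that of polynomial methods for estimating unseen species [17]. The lower bound uses Ramsey's theorem to reduce algorithms to comparisons, as in [7], together with the hardness of comparing numbers across machines, as in [4]. It also uses the cancellation behind Uhrig's pulse sequence in quantum control [15]. Our proof of that cancellation adapts the argument of Yang and Liu [19]; see also [16].

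## 2 Background and key assumptions

Let $(\mathcal X,\rho)$ be a separable metric space, with open and closed balls $B^o(x,t)$ and $B(x,t)$. The training data are i.i.d. copies of $(X,Y)\in\mathcal X\times\{0,1\}$, where $X\sim\mu$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. Machine $j$ holds the subsample $\mathcal D_j$.

### Bayes classifier, regret, and classification instability

Write $g(x)=\mathbb 1\{\eta(x)>1/2\}$ and $\Delta(x)=|\eta(x)-1/2|$. The expected excess risk of a classifier $\hat g$ is

$$\mathrm{Regret}(\hat g)=\mathbb E\big[2\Delta(X)\mathbb 1\{\hat g(X)\ne g(X)\}\big].$$

Its classification instability [13] is $\mathrm{CIS}(\hat g)=\mathbb P(\hat g(X)\neq\hat g'(X))$, where $\hat g'$ is an independent copy of $\hat g$.

### Key assumptions

Let $\alpha,L,C>0$ and $\beta\ge0$. The class $\mathcal P(\mathcal X)$ consists of the distributions that satisfy

$$|\eta(x)-\eta(x')|\le L\,\mu\big(B^o(x,\rho(x,x'))\big)^\alpha\quad\text{for }x,x'\in\operatorname{supp}\mu,$$

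$$\mathbb P(\Delta(X)\le t)\le Ct^\beta\quad\text{for }t>0.$$

These are the smoothness and margin conditions of [10]. We impose smoothness only on the support, since the distribution does not determine $\eta$ elsewhere. Throughout,

$$\xi=sn^{-2\alpha},\qquad \ell=\min\{n,\log(e+\xi)\},\qquad \varepsilon_{n,s}=N^{-\alpha/(2\alpha+1)}+(n\ell)^{-\alpha}.$$

Note that

$$N^{1/(2\alpha+1)}/n=s/N^{2\alpha/(2\alpha+1)}=\xi^{1/(2\alpha+1)}.\tag{1}$$

### Big Nearest Neighbor classifiers

Given a query $x$, a machine orders its labels as $Y_{(1)},\dots,Y_{(n)}$ by distance from $x$, breaking ties with independent uniform variables. It sends a vote $V_j\in\{-1,1\}$, and the center outputs $\mathbb 1\{\sum_jV_j>0\}$. In bigNN the vote is $1$ exactly when $Y_{(1)}+\dots+Y_{(k)}>k/2$.

**Definition 1 (alternating bigNN).** Let $r=\lceil\alpha\rceil+2$. For an integer $1\le m\le n/(28r)$, put $h=28r/(nm)$, and define weights $\lambda_0,\dots,\lambda_{2rm}$ by

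$$\sum_{j=0}^{2rm}\lambda_j\,n\binom{n-1}{j}z^j=\prod_{i=1}^m\Big\{1+\Big(\frac1{hi^2}-1\Big)z\Big\}^{2r}.$$

They are nonnegative because $hm^2\le1$. Each machine independently draws $J$ with $\mathbb P(J=j)\propto\lambda_j$, and votes

$$(-1)^J\,(2Y_{(J+1)}-1).$$

### Finite protocols

In a *finite protocol*, all parties see the query and a random seed $\omega$ that is independent of the data. The machines write bits on a common board. The speaker at each step is determined by $x$, $\omega$ and the board, and the bit may also depend on the speaker's entire subsample. The center predicts from $x$, $\omega$ and the board. The total number of bits must be bounded, but the bound may depend arbitrarily on $n$, $s$ and the parameters of the class. This covers training before the query arrives, interaction, and sending distances or covariates to any prescribed number of bits.

Let $T$ bound the number of transcripts. The event that a given transcript occurs is a product over the machines. Hence the mean of $2\hat g(x)-1$ over the seed is

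$$\Pi(x;\mathcal D_1,\dots,\mathcal D_s)=\mathbb E_\omega\sum_{t=1}^T o(t,x,\omega)\prod_{j=1}^sf_j(t,x,\omega,\mathcal D_j)\in[-1,1],\tag{2}$$

where $o\in\{-1,1\}$ and $f_j\in\{0,1\}$. Let $\mathbb H$ be the separable infinite-dimensional Hilbert space, and define

$$\mathcal M_{n,s}=\inf_{\text{finite protocols}}\ \sup_{\mathcal P(\mathbb H)}\ \mathrm{Regret}.$$

## 3 Main results

Our first theorem places no restriction on $s$. Define $\hat g_{n,s}$ as follows.

- If $\ell<28r$, use bigNN with $k$ the largest odd integer not exceeding $\max\{1,\xi^{-1/(2\alpha+1)}\}$.
- Otherwise, use alternating bigNN with $m=\lfloor\ell/(28r)\rfloor$.

**Theorem 1.** *There is $C_0=C_0(\alpha,L,\beta,C)$ such that, for every separable metric space $\mathcal X$, every distribution in $\mathcal P(\mathcal X)$ and all $n,s\ge1$,*

$$\mathrm{Regret}(\hat g_{n,s})\le C_0\,\varepsilon_{n,s}^{1+\beta},\qquad \mathrm{CIS}(\hat g_{n,s})\le C_0\,\varepsilon_{n,s}^{\beta}.$$

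For $\xi\le1$ these are the rates in Theorems 1 and 2 of [10]. We prove this case as well, because the argument there absorbs a factor $4^s$ into a constant. For $\xi>1$ the bound is of order $(n\ell)^{-\alpha(1+\beta)}$. Thus adding machines keeps reducing the bias although the subsamples do not grow. With exponentially many machines the bias is $n^{-2\alpha}$.

The next theorem shows that no finite protocol does better.

**Theorem 2.** *Let $\alpha\le1$, $\alpha\beta\le1$ and $C\ge C_*$, where $C_*$ depends only on $L$ and $\beta$. There is $c_0=c_0(\alpha,L,\beta)>0$ such that, for all $n,s\ge1$ and every real $\bar n\ge n$ with $\ell^{1+\alpha\beta}\le4\bar n^{1-\alpha\beta}$,*

$$\mathcal M_{n,s}\ge c_0\big\{N^{-\alpha/(2\alpha+1)}+(\bar n\ell)^{-\alpha}\big\}^{1+\beta}.$$

*In particular, $\mathcal M_{n,s}\asymp\varepsilon_{n,s}^{1+\beta}$ whenever $\ell^{1+\alpha\beta}\le4n^{1-\alpha\beta}$.*

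The last condition holds for all $n$ and $s$ if $\beta=0$. It also holds whenever $\xi\le1$. If $\alpha\beta<1$, it allows $s$ to be exponential in a power of $n$.

**Corollary 3.** *Let $\alpha\le1$, $\alpha\beta<1$ and $C\ge C_*$.*

*(a) If $s\asymp N^\gamma$ with $0\le\gamma<1$, then, as $N\to\infty$,*

$$\mathcal M_{n,s}\asymp\begin{cases}N^{-\alpha(1+\beta)/(2\alpha+1)},&\gamma\le2\alpha/(2\alpha+1),\\[2pt] (N^{1-\gamma}\log N)^{-\alpha(1+\beta)},&\gamma>2\alpha/(2\alpha+1).\end{cases}$$

*(b) Along any sequence of pairs $(n,s)$, we have $\mathcal M_{n,s}=O(N^{-\alpha(1+\beta)/(2\alpha+1)})$ if and only if $s=O(N^{2\alpha/(2\alpha+1)})$.*

So one round, one bit per machine and a majority vote already attain the rate of the best finite protocol. Some restriction on messages is needed for a limit on $s$ to exist, since exact real distances would let the center reproduce the oracle. Theorem 2 concerns guarantees that are uniform over the class. Its hard distribution depends on the protocol, and lies in a subspace whose dimension grows with the budget.

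The improvement in Theorem 1 requires a change of rule, and cannot come from a sharper analysis of bigNN.

**Proposition 4.** *Let $\alpha\le1$, $\alpha\beta\le1$ and $C\ge C_*$. For every $n$ there is a distribution in $\mathcal P(\mathbb R)$ on which bigNN has regret at least $c\,n^{-\alpha(1+\beta)}$ for all $s$ and all $k\le n$, where $c=c(\alpha,L,\beta)>0$.*

For $\xi\ge1$, the best bigNN is therefore worse than $\hat g_{n,s}$ in the worst case by a factor of order at least $\ell^{\alpha(1+\beta)}$.

## 4 Voting with a known radius

The obstacle in Theorem 2 is that the machines cannot agree on which distances are small. Put $p=N^{-1/(2\alpha+1)}$, and suppose that a measurable radius $\varrho(x)$ is known such that, for some $\Lambda\ge1$,

$$p/\Lambda\le\mu(B(x,\varrho(x)))\le\Lambda p\quad\text{for }x\in\operatorname{supp}\mu.\tag{3}$$

Discard one machine if $s$ is odd. Machine $j$ votes $2Y_{(1)}-1$ if its nearest neighbor lies in $B(x,\varrho(x))$, and votes $(-1)^j$ otherwise. This modifies a rule of Predd, Kulkarni and Poor [9], who proved consistency when uninformed machines toss coins. The default votes here cancel instead of adding noise.

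**Theorem 5.** *If $\xi>1$ and (3) holds, this majority vote has regret at most $C_1N^{-\alpha(1+\beta)/(2\alpha+1)}$ on $\mathcal P(\mathcal X)$, where $C_1=C_1(\alpha,L,\beta,C,\Lambda)$.*

For example, let $\eta$ be $\alpha_H$-Hölder on $\mathbb R^d$ with $\alpha_H\le1$, under the strong density assumption of [1, 6]. Then $\alpha=\alpha_H/d$, and (3) holds with $\varrho=N^{-1/(2\alpha_H+d)}$. In that smaller class, with $\alpha_H$ known, Theorems 1 and 5 give the oracle rate with one bit per machine for every $s\le N$.

## 5 Conclusion

We extended the guarantee for distributed nearest neighbor voting to every number of machines, improved on bigNN past its limit, and proved that the new rate is optimal among finite protocols. The constants are large and were not optimized. The gain from alternating votes is therefore asymptotic, and we report no experiments.

We have not determined the minimax rate in $\mathbb R^d$ for fixed $d$ without a density assumption. The exact rate also remains open when $\alpha>1$ or $\ell^{1+\alpha\beta}>4n^{1-\alpha\beta}$. As in [10], the tuning uses $\alpha$.

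---

# Supplement

## S1 Notations and preliminary results

Fix $x\in\operatorname{supp}\mu$. For a training point $X$ with uniform tie-breaking variable $U_0$, let

$$U=\mu(B^o(x,\rho(x,X)))+U_0\,\mu\{x':\rho(x,x')=\rho(x,X)\}.$$

Then $U$ is uniform on $[0,1]$, and the neighbors are almost surely ordered by their values $U_{(1)}<\dots<U_{(n)}$. Set $U_{(n+1)}=1$. Smoothness gives $|\eta(X)-\eta(x)|\le LU^\alpha$. Hence $f(u)=\mathbb E[2Y-1\mid U=u]$ satisfies

$$|f(u)-(2\eta(x)-1)|\le2Lu^\alpha.\tag{S.1}$$

In the upper bounds we take $\eta(x)>1/2$ and bound $\mathbb P(\sum_jV_j\le0)$. The other case is symmetric. For i.i.d. votes with mean $v\ge0$, the Chernoff bound is

$$\mathbb P\Big(\sum_jV_j\le0\Big)\le(1-v^2)^{s/2}.\tag{S.2}$$

Say that a classifier has *resolution* $\epsilon$ if, for all $x\in\operatorname{supp}\mu$ with $\Delta(x)=t\epsilon$ and $t\ge t_0$,

$$\mathbb P(\hat g(x)\ne g(x))\le\exp(-ct^{c'}).$$

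Here $c,c'>0$ and $t_0\ge1$ may depend only on $\alpha$ and $L$, and in Theorem 5 also on $\Lambda$. Such a classifier satisfies

$$\mathrm{Regret}=O(\epsilon^{1+\beta}),\qquad\mathrm{CIS}=O(\epsilon^\beta).\tag{S.3}$$

Indeed, $\{\Delta\le t_0\epsilon\}$ has mass at most $C(t_0\epsilon)^\beta$. For $i\ge0$, the shell $\{2^it_0\epsilon<\Delta\le2^{i+1}t_0\epsilon\}$ has mass at most $C(2^{i+1}t_0\epsilon)^\beta$, and the error probability on it is at most $\exp(-c2^{ic'})$. Summing over $i$ and using $\mathrm{CIS}\le2\mathbb P(\hat g(X)\ne g(X))$ gives (S.3).

**Lemma S.1.** *For odd $k\le n$, bigNN has resolution $(k/n)^\alpha+(ks)^{-1/2}$.*

**Lemma S.2.** *Alternating bigNN has resolution $(nm)^{-\alpha}+e^{2rm}s^{-1/2}$.*

For the lower bounds, assume $\alpha\le1$ and $\alpha\beta\le1$. Put $\kappa=\min(L,1)/4$ and $C_*=2^{17}\kappa^{-\beta}$. Let

$$0<h\le w\le\min\{1/2,\ 2^{15}h^{\alpha\beta}\},\qquad\Delta_0=\kappa h^\alpha.$$

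An *$(h,w)$-core* is a finitely supported measure $\mu_0$ of mass $w$, together with a function $\eta$ on its support, such that:

1. $|\eta-1/2|\le\Delta_0$;
2. the smoothness inequality holds with $\mu_0$ in place of $\mu$;
3. $\mu_0(|\eta-1/2|\le t)\le2w(t/\Delta_0)^\beta$ for all $t>0$.

All three hold if every atom has mass at least $h$ and $\eta=1/2\pm\Delta_0$.

**Lemma S.3.** *A core in a ball $B(0,D_0)$ of $\mathbb R$ or $\mathbb H$ can be completed to a member of $\mathcal P$, with margin constant $C_*$, by adding finitely many padding atoms. These atoms depend only on $w$, $D_0$, $\alpha$ and $L$, and have $\eta\le1/2-\Delta_0$. Seen from a core point, they are farther than the whole core.*

Let $\nu$ be the law with density $\frac12\sin\theta$ on $(0,\pi)$.

**Lemma S.4.** *Let $p<q$ be positive integers, and let $\Theta^1,\dots,\Theta^p$ be i.i.d. from $\nu$. Let $\mathsf R$ be their ranking and $\mathbf S=(\sin q\Theta^l)_{l\le p}$. Then $(\mathsf R,\mathbf S)$ and $(\mathsf R,-\mathbf S)$ have the same law.*

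The last lemma says that, on a suitable set, a finite protocol cannot compare numbers held by different machines. Fix a finite set $\mathcal T$ of *tags*, an integer $D\ge1$, and a map $\iota:\mathcal T\times\mathbb N^D\to\mathcal X\times\{0,1\}$. A *code* assigns a tag and $D$ positive integers to each of the $N$ observations, with all $ND$ integers distinct. Through $\iota$, a code defines a training set. The *view* of a machine consists of its $n$ tags and the relative order of its own $nD$ integers.

**Lemma S.5.** *Given a finite protocol, a finite set $\mathcal X_0$ of queries and $\delta>0$, there is an infinite $\mathcal A\subset\mathbb N$ with the following property. If two codes with integers in $\mathcal A$ give every machine the same view, then their values of $\Pi(x;\cdot)$ differ by at most $\delta$ for each $x\in\mathcal X_0$.*

Two elementary facts will be used without comment. First, the regret at a query $x$ is $\Delta(x)\{1-\operatorname{sgn}(\eta(x)-1/2)\,\mathbb E\Pi\}$. Second, since $\Delta_0\le1/4$, two Bernoulli laws with means in $[1/2-\Delta_0,1/2+\Delta_0]$ have Kullback–Leibler (KL) divergence at most $22\Delta_0^2$.

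## S2 Proof for Lemma S.1

Let $\psi(y)=2\mathbb P(\mathrm{Bin}(k,1/2+y)>k/2)-1$, extended by constants outside $[-1/2,1/2]$. On that interval,

$$\psi'(y)=2k\binom{k-1}{(k-1)/2}\Big(\frac14-y^2\Big)^{(k-1)/2}\asymp\sqrt k\,(1-4y^2)^{(k-1)/2}.$$

So $\psi$ is odd, nondecreasing and concave on $[0,\infty)$, and $\psi(y)\ge c\min(1,\sqrt k\,y)$ on $[0,1/2]$. For $\Delta>0$ and $z\ge0$,

$$\psi(\Delta-z)\ge\psi(\Delta)(1-2z/\Delta).\tag{S.4}$$

For $z\le\Delta$ this follows from concavity. For $z>\Delta$ it follows from $\psi(\Delta-z)\ge-\psi(z)\ge-\psi(\Delta)z/\Delta$.

Write $U^*=U_{(k+1)}$. A binomial tail bound gives $\mathbb P(U^*>u)\le e^{-nu/8}$ for $u\ge2k/n$, so $\mathbb E(U^*)^\alpha=O((k/n)^\alpha)$. Given $U^*$, the sum of the first $k$ labels is binomial. By (S.1), its success probability is at least $1/2+\Delta-L(U^*)^\alpha$, where $\Delta=\Delta(x)$.

Let $\Delta=t\{(k/n)^\alpha+(ks)^{-1/2}\}$ with $t\ge t_0$ and $t_0$ large. Put $y=\min(t^2/s,t^{1/\alpha})$, so that $k\Delta^2\ge y$. By (S.4), the mean vote satisfies $v\ge\psi(\Delta)/2$. Hence

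$$1-v^2\le e^{-c\min(1,y)}.$$

By Hoeffding's inequality, a vote is wrong with probability at most

$$\mathbb P\big(L(U^*)^\alpha>\Delta/2\big)+e^{-k\Delta^2/2}\le2e^{-cy},$$

so we also have $1-v^2\le8e^{-cy}$. Use the first bound when $cy\le2\log8$ and the second otherwise. This gives $1-v^2\le e^{-c_1y}$ for a constant $c_1>0$. By (S.2), the error probability is at most $\exp(-c_1t^{\min(2,1/\alpha)}/2)$. ∎

## S3 Proof for Lemma S.2

Put $d=2rm$, so that $n-1-d\ge n/2$. Let $\|\lambda\|=\sum_j\lambda_j$. The density of $U_{(j+1)}$ is $n\binom{n-1}ju^j(1-u)^{n-1-j}$. Substituting $z=-u/(1-u)$ in Definition 1 shows that the mean vote is

$$v=\frac1{\|\lambda\|}\int_0^1K(u)f(u)\,du,\qquad K(u)=(1-u)^{n-1-d}\prod_{i=1}^m\Big(1-\frac u{hi^2}\Big)^{2r}\ge0.$$

*The kernel has width $h$.* We claim that, for $y>0$,

$$\Big|\prod_{i=1}^m(1-y^2/i^2)\Big|\le\min(1,1/y)\,e^{7y^2/m}.$$

If $y\le m/2$, the product equals $\sin(\pi y)/(\pi y)$ divided by $\prod_{i>m}(1-y^2/i^2)\ge e^{-2y^2/m}$. If $y>m/2$, its modulus is at most

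$$\prod_{i\ge1}(1+y^2/i^2)=\frac{\sinh(\pi y)}{\pi y}\le\min(1,1/y)\,e^{\pi y},$$

and $\pi y\le7y^2/m$. This proves the claim.

Take $y=\sqrt{u/h}$. Since $14r/(hm)=n/2$ and $(1-u)^{n-1-d}\le e^{-nu/2}$, we obtain $K(u)\le\min(1,h/u)^r$. Since $n\le28r/h$, we also have $K(u)\ge1-32ru/h$ for $u\le h/(32r)$. Therefore

$$Z:=\int_0^1K\ge\frac h{64r},\qquad\int_0^1K(u)u^\alpha\,du\le2h^{1+\alpha}\le128r\,h^\alpha Z.\tag{S.5}$$

*The weights are not too large.* Substitute $z=u/(1-u)$ in Definition 1 and integrate. Using $\prod_i(1+y^2/i^2)\le e^{\pi y}$, and then $2r\pi\sqrt{u/h}\le nu/4+\pi^2rm/7$, we get

$$\|\lambda\|\le\int_0^\infty\exp\big(-nu/2+2r\pi\sqrt{u/h}\big)\,du\le\frac4n\,e^{3rm/2}.$$

Hence $Z/\|\lambda\|\ge\frac7{64m}e^{-3rm/2}\ge e^{-2rm}/10$.

By (S.1) and (S.5), whenever $\Delta(x)\ge256rLh^\alpha$,

$$v\ge\frac Z{\|\lambda\|}\big(2\Delta(x)-256rLh^\alpha\big)\ge e^{-2rm}\Delta(x)/10.$$

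By (S.2), the error probability is then at most $\exp(-se^{-4rm}\Delta(x)^2/200)$. ∎

## S4 Proof for Theorem 1

By (S.3), it suffices to show that the resolution is $O(\varepsilon_{n,s})$.

If $\xi\le1$, then $\ell<28r$, and $k\asymp nN^{-1/(2\alpha+1)}$ by (1). Lemma S.1 gives resolution $O(N^{-\alpha/(2\alpha+1)})$.

If $\xi>1$ and $\ell<28r$, then $k=1$. The resolution is $n^{-\alpha}+s^{-1/2}\le2(28r)^\alpha(n\ell)^{-\alpha}$.

If $\ell\ge28r$, then $\xi>1$ and $\ell/(56r)\le m\le n/(28r)$. Moreover,

$$e^{2rm}s^{-1/2}\le(e+\xi)^{1/14}\xi^{-1/2}n^{-\alpha}=O\big((n\ell)^{-\alpha}\big).$$

Lemma S.2 completes the proof. ∎

## S5 Proofs for Lemmas S.3–S.5

**Proof of Lemma S.3.** Let $J=\lfloor\log_2(1/w)\rfloor$ and $w_j=w^{1-j/J}$. Then $w_0=w$, $w_J=1$ and $2\le w_j/w_{j-1}\le4$. Fix a unit vector $\mathbf e$. For $1\le j\le J$, place an atom at $z_j=4^jD_0\mathbf e$ with

$$\mu(z_j)=w_j-w_{j-1},\qquad\eta(z_j)=1/2-\kappa w_{j-1}^\alpha.$$

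Let $x$ be a core point or an atom $z_i$ with $i<j$. Then $|\eta(x)-\eta(z_j)|\le2\kappa w_{j-1}^\alpha$. The open ball about $x$ reaching to $z_j$ contains the core and $z_1,\dots,z_{j-1}$. The open ball about $z_j$ reaching to $x$ contains $z_j$. Both have mass at least $w_{j-1}$, so smoothness holds.

If $z_j$ is the last padding atom with margin at most $t$, then the padding atoms with margin at most $t$ have total mass at most $w_j\le4w_{j-1}^{\alpha\beta}\le4(t/\kappa)^\beta$. The core contributes at most $2^{16}(t/\kappa)^\beta$. ∎

**Proof of Lemma S.4.** The ranking is independent of the order statistics, and bounded laws are determined by their moments. So it suffices to prove

$$\mathbb E\prod_{j=1}^p\sin^{k_j}(q\Theta_{(j)})=0\quad\text{whenever }k_1+\dots+k_p\text{ is odd}.$$

This expectation is a constant multiple of $F_p(\pi)$, where

$$F_0=1,\qquad F_j(\theta)=\int_0^\theta F_{j-1}(t)\sin^{k_j}(qt)\sin t\,dt.$$

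Put $K_j=k_1+\dots+k_j$. We show by induction that $F_j$ is a trigonometric polynomial of parity $(-1)^{K_j}$, with integer frequencies in $qK_j+2q\mathbb Z+[-j,j]$.

By the induction hypothesis, the integrand has frequencies in this set and has the opposite parity. If $K_j$ is even, the integrand is odd, so it has no constant term. Integration may add a constant, and frequency zero is allowed in this case. If $K_j$ is odd, the set excludes zero because $j<q$. The even integrand then integrates to a sine polynomial.

Thus $F_p$ is a sine polynomial, and $F_p(\pi)=0$. ∎

**Proof of Lemma S.5.** Let $\epsilon=\delta/(ND)^2$. Call the $ND$ positions for integers *slots*, and call a linear order on the slots a *pattern*. A set of $ND$ integers, a pattern and a choice of tags determine a code.

Color each $ND$-subset of $\mathbb N$ by the table of values $\lfloor\Pi/\epsilon\rfloor$ over all patterns, tags and queries in $\mathcal X_0$. There are finitely many colors. By the infinite Ramsey theorem, there is an infinite set $\mathcal A$ whose $ND$-subsets all have the same color.

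Fix the query and the tags. For each pattern $\mathsf o$ there is now a number $P(\mathsf o)$ such that $\Pi\in[P(\mathsf o),P(\mathsf o)+\epsilon)$ on all codes in $\mathcal A$ with that pattern.

Suppose that $\mathsf o$ and $\mathsf o'$ differ by exchanging two consecutive slots that belong to different machines. Given $H\ge2$, fill the other slots from $\mathcal A$ in the prescribed order, leaving elements $a_1<\dots<a_H$ of $\mathcal A$ free in the gap for these two slots. For $u\ne v$, let $\Pi_{uv}$ be the value when the first slot holds $a_u$ and the second holds $a_v$.

The two slots enter different factors of (2). Hence $\Pi_{uv}=\langle\phi_u,\phi'_v\rangle$ in the $L^2$ space of $(\omega,t)$, with $\|\phi_u\|,\|\phi'_v\|\le\sqrt T$. Hilbert's inequality [5] states that the matrix with entries $1/(v-u)$ off the diagonal, and zero on it, has operator norm at most $\pi$. Together with Cauchy–Schwarz, it gives

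$$\Big|\sum_{u<v}\frac{\Pi_{uv}-\Pi_{vu}}{v-u}\Big|\le\pi HT.$$

Each numerator is within $\epsilon$ of $P(\mathsf o)-P(\mathsf o')$, and $\sum_{u<v}1/(v-u)\sim H\log H$. Letting $H\to\infty$ gives $|P(\mathsf o)-P(\mathsf o')|\le\epsilon$.

Two patterns that agree within every machine are connected by at most $\binom{ND}2$ such exchanges, since every pair on which they disagree involves two machines. The values of $\Pi$ therefore differ by at most $(1+\binom{ND}2)\epsilon\le\delta$. ∎

## S6 Proof for Theorem 2

It suffices to prove the bound for each of the two terms separately.

The first term is the usual hypercube bound, as in [1]. Take $h=N^{-1/(2\alpha+1)}/16$ and $\lceil h^{\alpha\beta-1}/4\rceil$ atoms of mass $h$. Give them $\eta=1/2\pm\Delta_0$ with independent uniform signs, and pad by Lemma S.3. Changing one sign gives KL divergence at most $22Nh\Delta_0^2<0.09$. By Pinsker's inequality, any classifier has average regret at least $w\Delta_0/2\ge\kappa h^{\alpha(1+\beta)}/8$.

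For the second term we use queries, called *leaves*, whose nearest neighbors are other points, called *hubs*. The hubs closest to a leaf share its Bayes label. Farther out, the signs alternate as in Lemma S.4, so a machine learns nothing from its own ordering unless it holds unusually many hubs. Lemma S.5 prevents the machines from merging their orderings.

### Step 1: the distributions

Fix a protocol with at most $T$ transcripts. Set $\delta=1/25$ and

$$q=\lceil4\ell\rceil,\quad a=\frac{\ell}{16\bar n},\quad h=\frac a{64q^2},\quad G=\Big\lfloor\frac{(\bar n\ell)^{-\alpha\beta}}{4a}\Big\rfloor,\quad w=2aG.$$

The condition on $\bar n$ gives $G\ge1$. Since $4\ell\le q\le5\ell$,

$$\tfrac14(\bar n\ell)^{-\alpha\beta}\le w\le\tfrac12(\bar n\ell)^{-\alpha\beta},\qquad 2^{-15}(\bar n\ell)^{-1}\le h\le(\bar n\ell)^{-1}.\tag{S.6}$$

Choose an integer $M\ge n(Ts/\delta)^2$ and orthonormal vectors $e_0,\dots,e_M,e',e''$ in $\mathbb H$. There are $G$ blocks. Block $b$ consists of the following points, translated by $10be''$:

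- the $M$ leaves $2e_1,\dots,2e_M$;
- for each $\mathbf k=(k_0,\dots,k_M)\in\mathbb N^{M+1}$, the hub
$$\sum_{i=0}^My_ie_i+\Big(1-\sum_{i=0}^My_i^2\Big)^{1/2}e',\qquad y_i=\frac1{2(M+1)k_i}.$$

Within a block, two hubs are at distance at most $\sqrt2$, and two leaves are at distance $\sqrt8$. The distance from leaf $i$ to a hub is $\sqrt{5-4y_i}\in[2,\sqrt5)$, which is strictly increasing in $k_i$. Different blocks are at distance at least $10$.

All these points lie in $B(0,10G+2)$, so the padding atoms of Lemma S.3 can be fixed now. The tag of an observation records its label and one of three things: which leaf it is, which padding atom it is, or which block it is a hub of. Take $D=M+1$. The map $\iota$ uses the integers as $\mathbf k$ for hubs and ignores them otherwise. Apply Lemma S.5, with the leaves as queries, to obtain $\mathcal A$.

Cut $(0,\pi)$ into $Q$ equal cells, where $Q$ is a multiple of $12q$ and $N^2(M+1)\pi/Q\le\delta$. Choose subsets of $\mathcal A$, each lying entirely above the preceding ones, in this order:

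1. a set of $ND$ dummy integers, one for each slot, used for observations that are not hubs;
2. sets $A_{b,0}$ of size $Q$, for $b\le G$;
3. sets $A_{b,i}$ of size $2Q$, for $b\le G$ and $1\le i\le M$.

Take the sets in item 3 so far out that the following holds for hubs of block $b$ with $\mathbf k\in\prod_iA_{b,i}$.

$(\ast)$ *If $k_0\neq k_0'$, and $k_0''$ lies between $k_0$ (included) and $k_0'$ (excluded), then hub $\mathbf k''$ is strictly closer to hub $\mathbf k$ than hub $\mathbf k'$ is.*

This is possible because, as $y_1,\dots,y_M\to0$, the hubs converge to $Q$ distinct points that lie in order on a quarter circle.

For $\zeta\in\{\pm1\}^G$ and $\sigma\in\{\pm1\}^{G\times M}$, define a core as follows. Leaf $i$ of block $b$ has mass $a/M$ and $\eta=1/2+\Delta_0\zeta_b\sigma_{b,i}$. The hubs of block $b$ have total mass $a$, and a random hub is generated in three steps.

- Draw $\Theta_0\sim\nu$, and put $S=\sin q\Theta_0$ and $\tau=\operatorname{sgn}S$. Call the hub *central* if $|S|>\sqrt3/2$.
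- Independently for $1\le i\le M$, draw $\Theta_i$ from $\nu$ conditioned on $\operatorname{sgn}\sin q\Theta_i=\sigma_{b,i}\tau$.
- Let $c_i$ be the index of the cell containing $\Theta_i$. Let $k_0$ be the $c_0$th element of $A_{b,0}$. For $i\ge1$, let $k_i$ be the $c_i$th element of $A_{b,i}$ if the hub is central, and the $(Q+c_i)$th element otherwise.

With $\bar\theta$ the midpoint of cell $c_0$, set

$$\eta=\tfrac12+\Delta_0\,\chi(z(\bar\theta)),\qquad z(\theta)=2-4\min(0,\zeta_b\sin q\theta)^2,\qquad\chi(z)=\operatorname{sgn}(z)\min(1,|z|)^\alpha.$$

Both $\tau$ and centrality are constant on open cells. Hence a central hub has $\eta=1/2+\Delta_0\zeta_b\tau$.

### Step 2: this is a core

Condition 1 is clear. For condition 2, take core points $x,x'$ with $\eta(x)\ne\eta(x')$, and let $u$ be the mass of $B^o(x,\rho(x,x'))$. If $u\ge h$ there is nothing more to prove, since $2\Delta_0\le Lh^\alpha$.

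Suppose that $x$ is leaf $i$ of block $b$. The central hubs of this block with $\Theta_i<\pi/q$ have $\tau=\sigma_{b,i}$, so they have the same $\eta$ as $x$. They are strictly closer to $x$ than every remaining core point other than $x$. Centrality means that $\Theta_0$ lies in the middle third of an interval $(j\pi/q,(j+1)\pi/q)$. By concavity of the sine, this has probability at least $1/3$. By Lemma S.4 with $p=1$, the law of $S$ is symmetric. Thus

$$u\ge a\cdot\tfrac16\cdot2\sin^2\frac\pi{2q}\ge\frac a{3q^2}\ge h.$$

If $x$ is a hub and $x'$ is not a hub of the same block, then $u\ge a\ge h$.

Finally, suppose that both are hubs of one block. Their values of $\Theta_0$ lie in different cells, with midpoints $\bar\theta$ and $\bar\theta'$. By $(\ast)$, the ball contains all hubs whose cells run from that of $x$ up to, but excluding, that of $x'$. Adjacent cells have $\nu$-masses within a factor $3$ of each other. So the interval between $\bar\theta$ and $\bar\theta'$ has $\nu$-mass at most $4u/a$. We have

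$$|z'(\theta)|\le8q|\sin q\theta|\le8q^2\sin\theta,\qquad|\chi(z_1)-\chi(z_2)|\le2|z_1-z_2|^\alpha.$$

Consequently,

$$|\eta(x)-\eta(x')|\le2\Delta_0(64q^2u/a)^\alpha=2\kappa u^\alpha\le Lu^\alpha.$$

Condition 3 is trivial for $t\ge\Delta_0$. For $t<\Delta_0$, put $\epsilon=(t/\Delta_0)^{1/\alpha}$. A point with margin at most $t$ is a hub with $|2\cos2q\bar\theta|\le\epsilon$. Hence $\bar\theta$ is within $\pi\epsilon/(8q)$ of one of the $2q$ zeros of $\cos2q\theta$. These zeros are cell boundaries, so the whole cell is within $\pi\epsilon/(4q)$ of that zero. Such cells have total length at most $\pi\epsilon$. Their $\nu$-mass is therefore at most $2\epsilon\le2(t/\Delta_0)^\beta$.

By (S.6) and Lemma S.3, every $(\zeta,\sigma)$ gives a member of $\mathcal P(\mathbb H)$.

### Step 3: reduction to views

Draw $\zeta$ and $\sigma$ uniformly and independently. We will show that, when the query is leaf $i$ of block $b$,

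$$\mathbb E[\zeta_b\sigma_{b,i}\Pi]\le1/2.\tag{S.7}$$

Summing over the leaves then gives average regret at least $aG\Delta_0/2=w\Delta_0/4$. By (S.6), this is at least a constant times $(\bar n\ell)^{-\alpha(1+\beta)}$, as required.

Fix $b$ and $i$, and condition on the signs of all other blocks. From now on write $\zeta=\zeta_b$ and $\sigma=(\sigma_{b,1},\dots,\sigma_{b,M})$.

Let $W_j$ be the view of machine $j$, with any equal integers ordered by the underlying angles. Given the signs $\tau$, the angles are independent with densities at most one. By the choice of $Q$, all $ND$ integers are therefore distinct with probability at least $1-\delta$.

Assign to the machines disjoint fixed subsets of $\mathcal A$, each of size $nD$. Let $\widetilde\Pi(W_1,\dots,W_s)$ be the value of $\Pi$ when each machine realizes its view using its assigned subset. Then $\widetilde\Pi$ has the form (2), with $f_j$ a function of $W_j$. By Lemma S.5,

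$$\mathbb E|\Pi-\widetilde\Pi(W_1,\dots,W_s)|\le3\delta.\tag{S.8}$$

### Step 4: a typical view hides the signs

Call a machine *crowded* if at least $q$ of its observations lie in block $b$. Let $W_j^-$ be $W_j$ with the labels of the leaves of block $b$ deleted.

*Claim. Restricted to the event that machine $j$ is not crowded, the law of $W_j^-$ does not depend on $(\zeta,\sigma)$.*

Condition on which observations are hubs of block $b$, on the identities of the leaves of block $b$, and on everything outside that block. None of these has a law depending on $(\zeta,\sigma)$. There are $p<q$ hubs in block $b$. Let $\mathbf S$ and $\boldsymbol\tau$ collect their values of $S$ and $\tau$, and let $\mathsf R_l$ be their ranking by $\Theta_l$. The rest of $W_j^-$ is determined by $\mathsf R_0,\dots,\mathsf R_M$, the centrality indicators and the hub labels.

Given the angles $\Theta_0$, the hub labels and $\mathsf R_1,\dots,\mathsf R_M$ are independent. We check that each ingredient depends on the parameters and on these angles only through $\zeta\mathbf S$.

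- For $l\ge1$, the ranking $\mathsf R_l$ has the law of the ranking of $p$ draws from $\nu$, conditioned on the sign vector $\sigma_l\boldsymbol\tau$. By Lemma S.4, this law is unchanged when all signs are reversed. It therefore equals the law conditioned on $\zeta\boldsymbol\tau$.
- Centrality depends only on $|S|$.
- The grid is symmetric about every multiple of $\pi/(2q)$, so $\sin q\bar\theta$ is almost surely a fixed odd function of $S$. The law of a hub label therefore depends only on $\zeta S$.

By Lemma S.4 again, the law of $(\mathsf R_0,\zeta\mathbf S)$ does not depend on $\zeta$. This proves the claim.

### Step 5: the leaf labels do not help

Define $W_j'$ like $W_j$, with one change. If machine $j$ is not crowded, generate the labels of its leaves in block $b$ using a fresh uniform copy of $\sigma$, drawn independently for each machine. We claim that

$$\big|\mathbb E[\zeta\sigma_i\widetilde\Pi(W_1,\dots,W_s)]-\mathbb E[\zeta\sigma_i\widetilde\Pi(W_1',\dots,W_s')]\big|\le Ts\sqrt{n/M}\le\delta.\tag{S.9}$$

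Replace the views one machine at a time. At the step for machine $j$, fix $\zeta$, the seed and the transcript. The machines are independent given $\sigma$. Let $\Gamma(\sigma)\in[-1,1]$ be $\sigma_i$ times the product of the conditional means of the other machines' factors.

Let $\varphi(\sigma)\in[0,1]$ be the mean of $f_j(W_j)$ given $W_j^-$ and $\sigma$. It depends on $\sigma$ only through the set $I$ of leaves of block $b$ that appear in $W_j^-$. By Step 4, the change caused by this replacement is, up to sign,

$$\mathbb E_{W_j^-}\big[\mathbb 1\{\text{not crowded}\}\operatorname{Cov}_\sigma(\Gamma,\varphi)\big].$$

Expand $\Gamma(\sigma)=\sum_E\widehat\Gamma(E)\prod_{l\in E}\sigma_l$. Then

$$\operatorname{Cov}_\sigma(\Gamma,\varphi)^2\le\sum_{\emptyset\ne E\subset I}\widehat\Gamma(E)^2.$$

Each nonempty $E$ is contained in $I$ with probability at most $n/M$, and $\sum_E\widehat\Gamma(E)^2\le1$. By Cauchy–Schwarz, the change is at most $\sqrt{n/M}$. Summing over the $T$ transcripts and the $s$ machines proves (S.9).

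### Step 6: crowded machines are too rare

Fix $\sigma$, and compare the laws of $W_j'$ under $\zeta=1$ and $\zeta=-1$. They agree on the event that the machine is not crowded. This follows from Step 4 and the fact that $\zeta$ times a fresh uniform sign vector is uniform.

On the crowded event, reveal all points and angles. Their law does not depend on $\zeta$, and each label in block $b$ contributes KL divergence at most $22\Delta_0^2$. Let $Z_b\sim\mathrm{Bin}(n,2a)$ be the number of observations that a machine has in block $b$. By the log-sum inequality and independence, the KL divergence between the two laws of $(W_1',\dots,W_s')$ is at most

$$22s\Delta_0^2\ \mathbb E[Z_b\mathbb 1\{Z_b\ge q\}].$$

If $\ell=n$, this is zero because $q>n$. Otherwise $\ell=\log(e+\xi)$. Since $na\le\ell/16$,

$$\mathbb E[Z_b\mathbb 1\{Z_b\ge q\}]\le e^{-q}\,\mathbb Ee^{2Z_b}\le e^{-q+13na}\le e^{-3\ell}\le e^{-2}/\xi.$$

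Also $s\Delta_0^2\le\xi/16$, because $h\le1/n$. The divergence is thus at most $(22/16)e^{-2}<0.19$. By Pinsker's inequality, the total variation distance is less than $0.31$. Hence

$$\big|\mathbb E[\zeta\sigma_i\widetilde\Pi(W_1',\dots,W_s')]\big|\le0.31.$$

Together with (S.8) and (S.9), this bounds the left side of (S.7) by $0.31+4\delta<1/2$. ∎

## S7 Proof for Corollary 3

For (a), we have $\ell\asymp1$ when $\gamma\le2\alpha/(2\alpha+1)$, and $\ell\asymp\log N$ otherwise. In both cases $\bar n=n$ is admissible for large $N$, so Theorems 1 and 2 apply.

For (b), identity (1) shows that the condition on $s$ means that $\xi$ is bounded. In that case Theorem 1 gives the oracle rate. Otherwise, pass to a subsequence on which $\xi\to\infty$, and hence $N\to\infty$. Take $\bar n=\max\{n,\ell^{(1+\alpha\beta)/(1-\alpha\beta)}\}$. Since $\ell\le\log(e+\xi)\le\log(e+N)$,

$$\frac{N^{1/(2\alpha+1)}}{\bar n\ell}=\min\Big\{\frac{\xi^{1/(2\alpha+1)}}{\ell},\ \frac{N^{1/(2\alpha+1)}}{\ell^{2/(1-\alpha\beta)}}\Big\}\to\infty.$$

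Theorem 2 then rules out the oracle rate. ∎

## S8 Proof for Proposition 4

Let $h=1/(32n)$. For $1\le b\le\lceil h^{\alpha\beta-1}/32\rceil$, place two atoms:

- a positive atom at $4^b$, with mass $h$ and $\eta=1/2+\Delta_0$;
- a negative atom at $4^b+1$, with mass $7h$ and $\eta=1/2-\Delta_0$.

This is a core with $h^{\alpha\beta}/4\le w\le h^{\alpha\beta}/4+8h$. Pad it by Lemma S.3.

Seen from a positive atom, each pair is exhausted before the next begins. So the positive atoms have mass at most $h+u/8$ within $\{U\le u\}$. For $u\ge8h$, the mean label on $\{U\le u\}$ is therefore at most $1/2-\Delta_0/2$. For every $u$ it is at most $1/2+\Delta_0$. Also $\mathbb P(U_{(k+1)}<8h)\le8nh=1/4$.

For odd $k$, with $\psi$ as in Section S2, concavity shows that the mean vote is at most

$$\tfrac14\psi(\Delta_0)-\tfrac34\psi(\Delta_0/2)\le0.$$

For even $k$, the same bound holds with the function $\psi$ for $k-1$, because $\mathbb P(\mathrm{Bin}(k,p)>k/2)\le\mathbb P(\mathrm{Bin}(k-1,p)>(k-1)/2)$.

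Thus bigNN errs with probability at least $1/2$ at each positive atom. Its regret is at least $w\Delta_0/8\ge\kappa h^{\alpha(1+\beta)}/32$. ∎

## S9 Proof for Theorem 5

Since $\xi>1$, we have $s\ge2$, and $np<1$ by (1). Let $s'\ge s/2$ be the even number of machines used. A machine has a point in $B(x,\varrho(x))$ with probability $\pi_x\ge1-e^{-np/\Lambda}\ge np/(2\Lambda)$.

Suppose that $\eta(x)>1/2$ and $\Delta=\Delta(x)\ge2L(\Lambda p)^\alpha$. Given that a machine has such a point, its vote has mean at least $\Delta$, by smoothness and (3). The default votes sum to zero, so $\sum_j\mathbb EV_j\ge s'\pi_x\Delta$. Also,

$$\operatorname{Var}V_j\le\mathbb E\big(V_j-(-1)^j\big)^2\le4\pi_x.$$

Bernstein's inequality gives

$$\mathbb P\Big(\sum_jV_j\le0\Big)\le\exp(-s'\pi_x\Delta^2/9)\le\exp\big(-Np\Delta^2/(36\Lambda)\big).$$

Since $Np=p^{-2\alpha}$, the classifier has resolution $p^\alpha=N^{-\alpha/(2\alpha+1)}$, and (S.3) completes the proof. ∎
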